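# ON LOCATION AND APPROXIMATION OF CLUSTERS OF ZEROES: NUMBER OF EVALUATIONS IN ANY EMBEDDING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated zero of multiplicity $m$ and corank $e$ of an analytic map breaks under perturbation into a cluster of $m$ zeroes. For $e=1$, Giusti, Lecerf, Salvy and Yakoubsohn locate the cluster and approach it quadratically, down to its diameter, with an overhead polynomial in $m$. We treat every $e$, for all maps close enough to a known singular one, and count exact evaluations of the map and its Jacobian matrix. For a small tolerance $\epsilon$, we show that $m^{1-1/e}(\log m)^{O(1)}\log\log(1/\epsilon)$ evaluations suffice for three tasks. Along a generic coordinate, we find the centroid up to about the square of the diameter (deterministically) and the diameter up to an absolute factor (with a small error probability). We also approximate one zero of the cluster (at that expected cost). For the first two tasks the bound is optimal in the worst case, up to the powers of $\log m$. When $e=1$ the arithmetic overhead is also polylogarithmic in $m$; when $e\ge2$ only evaluations are counted.

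**Contents.** Introduction. 1. Reduction to Embedding Dimension One. 2. Reduction to One Variable. 3. Cluster Location. 4. Cluster Approximation. 5. Lower Bounds. References.

## Introduction

Giusti, Lecerf, Salvy and Yakoubsohn [9] showed how to locate a small cluster of $m$ zeroes lying on a smooth curve, and how to approach it quadratically until the distance is comparable with its diameter. Each step of their iteration expands a univariate function to order about $2m$, and higher embedding dimensions were left open. We show that the number of evaluations per step can be made sublinear in $m$ in every fixed embedding dimension, and we determine its exponent.

### Preliminaries

*Conventions.* Zeroes are counted with multiplicities. Unless stated otherwise, $\mathbb C^n$ carries the maximum norm. Open and closed balls are written $B(c,r)$ and $\bar B(c,r)$. The symbol $\log$ is the logarithm in base 2, and
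$$\Lambda(\epsilon):=\log\log(4/\epsilon)\qquad(0<\epsilon\le1).$$
Thus a quadratically convergent iteration takes $O(\Lambda(\epsilon))$ steps. Error probabilities $\eta$ belong to $(0,1/2]$. Constants hidden in cost estimates are absolute.

*Cost.* One *evaluation* of a map $F$ returns $F(z)$ and $DF(z)$ at a chosen point. All computations are exact, and may use elementary functions and uniform random numbers.

*Clusters of Embedding Dimension $e$.* Let $F^0:(\mathbb C^n,0)\to(\mathbb C^n,0)$ be analytic, with an isolated zero of multiplicity $m\ge2$. Its embedding dimension $e$ is the corank of $DF^0(0)$. Let $\mathcal V(R,\delta)$ be the set of analytic maps $F$ with $\|F-F^0\|\le\delta$ on $B(0,2R)$. If $R$ and then $\delta$ are small, such a map has a cluster $Z$ of $m$ zeroes in $B(0,R)$. We write $(x,y)\in\mathbb C^{n-1}\times\mathbb C$ for the coordinates, $Z_y$ for the multiset of the $y$-coordinates of $Z$, and $\Delta_y$ for the diameter of $Z_y$.

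The coordinate $y$ is *admissible* if some $n-1$ linear combinations of the components of $F^0(\cdot,0)$ have an isolated zero at the origin, of multiplicity at most $m^{1-1/e}$. A generic coordinate is admissible (Lemma 1.4).

*Example 1.* For $F^0=(x_1^d,\dots,x_{e-1}^d,y^d)$ with $d\ge2$, we have $m=d^e$, and $y$ is admissible.

### Main Notation

All clusters will be reduced to the following situation of embedding dimension one. Let $X$ be a finite dimensional complex normed space, let $0<\alpha\le1/40$, and let $N\ge8$ be an integer. Let $(f,g)$ be analytic from $B(0,1)\times B(0,8)\subset X\times\mathbb C$ to $X\times\mathbb C$, with

**(H1)** $\quad\|f(x,y)-x\|\le\alpha$ and $|g(x,y)|\le1$.

Then $f(\cdot,y)$ has a unique zero $\phi(y)$ (Section 2.1). The zeroes of $(f,g)$ correspond, with their multiplicities, to those of
$$h(y):=g(\phi(y),y).$$
Put $M(c,s):=\sup_{B(c,s)}|h|$. The map is *normalized* if, in addition,

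**(H2)** $\quad M(0,8)\le2^NM(0,1)$ and $M(0,1)\ge\alpha^N$.

Any $N\ge\max(8,\log(1/M(0,1)))$ is suitable. Near a multiple zero we shall obtain $N=4m$.

*Example 2.* Use Hermitian norms and the point estimates $\beta_x,\gamma_x,\sigma_x$ of [9, Theorem 4.1] at $(x_0,y_0)$. Put $A=D_xf(x_0,y_0)$, $v=(-A^{-1}D_yf(x_0,y_0),1)$ and $\rho=1/(400\gamma_x)$. Substitute $(x_0,y_0)+\rho(x,0)+\rho yv/(8\sigma_x)$ for the variables, multiply $f$ by $A^{-1}/\rho$, and divide $g$, assumed bounded on this domain, by a bound for its modulus. Taylor's formula gives $\|f-x\|\le400\beta_x\gamma_x+2/199$. Hence (H1) holds when $\beta_x\gamma_x\le1/30000$, with no condition on the size of the cluster.

### Our Contributions

**Theorem A.** *Let $F^0,m,e$ be as above, with $y$ admissible, and let $R$ be small enough. There are positive numbers $\delta,\epsilon_0,C$ and three algorithms, depending on $F^0$ and $R$, with the following properties for all $F\in\mathcal V(R,\delta)$ and $0<\epsilon\le\epsilon_0$.*

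a. *The first is deterministic. It finds the centroid of $Z_y$ within $\max(\epsilon,C\Delta_y^2)$, using $O(m^{1-1/e}\log m\cdot\Lambda(\epsilon))$ evaluations.*

b. *The second returns a disc of radius at most $\max(\epsilon,16\Delta_y)$, which contains $Z_y$ with probability at least $1-\eta$. It uses $O(m^{1-1/e}\log^2m\cdot(\Lambda(\epsilon)+\log(1/\eta)))$ evaluations.*

c. *The third returns a point of $\mathbb C^n$ that is always within $\epsilon$ of a point of $Z$. Its expected number of evaluations is $O(m^{1-1/e}\log^3m\cdot\Lambda(\epsilon))$.*

Applied to $n$ admissible coordinates, Parts (a) and (b) give the centroid of $Z$ and an enclosing ball.

**Theorem B.** *Take $F^0$ as in Example 1, with $e\ge2$, and fix $R\le1/4$, $\delta>0$ and $C>0$. Let $\epsilon$ be small enough. Any algorithm, randomized or not, that performs task (a) or task (b) with probability at least $9/10$ for each $F\in\mathcal V(R,\delta)$ needs more than $\frac14m^{1-1/e}\Lambda(\epsilon)$ evaluations in the worst case.*

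The exponent $1-1/e$ is also necessary for estimating the diameter of $Z$ itself (Proposition 5.2).

For $e=1$, these results improve on [9, Theorems 4.1 and 5.1] in three ways.

- The overhead drops from polynomial to polylogarithmic in $m$, in arithmetic operations too.
- The deterministic iteration reaches the square of the diameter, and the randomized one continues to an actual zero.
- For normalized maps, the smallness conditions on the cluster are replaced by a zero-free annulus of ratio 4, and $m$ need not be known.

Sections 1 to 4 give explicit hypotheses and bounds that do not require $\epsilon$ to be asymptotically small.

There are three limitations. Our location test may err with probability $\eta$, whereas that of [9] is a certificate; Remark 3.4 shows that this is unavoidable at our cost. For $e\ge2$, the algorithms solve auxiliary systems built from $F^0$, and we do not bound this work, which requires no evaluation of $F$. Lastly, the constants are large, and we report no experiments.

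### Related Work

*Embedding Dimension One.* The reduction to $h$ and the goal of stopping at the diameter come from [8, 9], which follow Dedieu and Shub's treatment of double zeroes [4]. Hao, Jiang, Li and Zhi [12] give separation bounds, a cluster criterion and refinement methods in corank one, using a dual basis with $m$ elements. Karapetyants, Kolmogorov and Zapata [14] converge superlinearly to an exact zero of corank one with first derivatives only.

*Higher Corank.* Giusti and Yakoubsohn [10] approximate exact multiple zeroes by deflation. Mantzaflaris, Mourrain and Szanto [16] certify a multiple zero of a nearby system. Burr, Lee and Leykin [3] isolate clusters by inflation when a regularity condition holds, and list their approximation as a further problem. We know of no published bound for multivariate clusters that is sublinear in $m$.

*Functions Given by Evaluation.* The contour sums of Section 2 are due to Delves and Lyness [5] and Schönhage [20]. Imbach and Pan [13] compress a cluster by computing its centroid and searching for its radius, a scheme we follow. The randomized counting tests of [17] use $O(m\log d)$ evaluations for $m$ roots of a polynomial of degree $d$. Louis and Vempala [15] obtain a cost logarithmic in the degree for the largest root of a real-rooted polynomial. Subdivision is combined with quadratic steps in [19, 1].

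*Borrowed Tools.* We use division in Banach algebras of power series [11] and Teissier's inequalities [21, 22, 18]. Lemma 3.1 adapts Domar's argument for subharmonic functions [6]. The search in Section 4.2 is a one-sided form of noisy binary search [7]. The setting of maps close to a known one, and the tripling of the precision used in Section 5, go back to Brent, Winograd and Wolfe [2].

## 1. Reduction to Embedding Dimension One

The curve defined by $n-1$ of the equations may be singular, with $\mu$ sheets over the $y$-axis. We represent a whole fibre by one point of an auxiliary space, in which the curve becomes a smooth graph.

### 1.1. Division by a Model

Let $\mathbb D$ be the open unit polydisc of $\mathbb C^k$. Let $\mathcal W$ be the algebra of power series with summable coefficients, normed by the sum of their moduli. Tuples carry the maximum norm.

A *model* of degree $\mu$ and constant $K\ge1$ is a map $p\in\mathcal W^k$, together with a $\mu$-dimensional subspace $E\subset\mathcal W$ containing 1, such that:

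- $p$ has $\mu$ zeroes in $\mathbb D$, and $\|p(x)\|\ge1/K$ on the boundary of $\mathbb D$;
- there are linear maps $\pi:\mathcal W\to E$ and $Q_i:\mathcal W\to\mathcal W$ with
$$u=\pi u+\sum p_iQ_iu,\qquad\|\pi u\|+\sum\|Q_iu\|\le K\|u\|.$$

For instance, $(x_1^d,\dots,x_k^d)$ is a model with $K=1$, where $E$ consists of the polynomials of partial degrees less than $d$.

**Lemma 1.1.** *A germ $p$ with an isolated zero of multiplicity $\mu$ at the origin becomes a model of degree $\mu$ when the variables are scaled by any small enough factor.*

*Proof.* Let $E$ be spanned by a monomial basis of the local algebra. Decompose each monomial of degree at most $\mu$ as required. Those of degree $\mu$ belong to the ideal, so their remainder is zero. These finitely many identities converge absolutely on a small closed polydisc where $p$ has no other zero. A monomial of higher degree is decomposed by multiplying an identity of degree $\mu$ by a monomial, which preserves the norms. Extend by linearity and continuity. ∎

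**Lemma 1.2.** *Let $p$ be a model, and let $a\in\mathcal W^k$ with $\|a\|\le1/(2K)$. Then $p-a$ has $\mu$ zeroes in $\mathbb D$. If $A_a$ is the product of its local algebras at these zeroes, the natural map $E\to A_a$ is bijective. There is a linear map $\pi_a:\mathcal W\to E$, analytic in $a$, such that every $u\in\mathcal W$ can be written*
$$u=\pi_au+\sum(p_i-a_i)v_i,\qquad\|\pi_au\|+\sum\|v_i\|\le2K\|u\|.$$

*Proof.* The count follows from Rouché's theorem. The operator $T=\sum a_iQ_i$ has norm at most $1/2$. Take $\pi_a=\pi(1-T)^{-1}$ and $v_i=Q_i(1-T)^{-1}u$. Polynomials map onto $A_a$, hence so does $E$, and the dimensions agree. ∎

### 1.2. The Auxiliary Map

Take $k=n-1$, and give $X:=E^{n-1}$ the norm $2K\|\cdot\|$. For $w$ in its open unit ball, let $X_w$ be the multiset of the zeroes of $p-w$ in $\mathbb D$. To $F=(f,g)$ we associate $\hat F=(\hat f,\hat g)$, where
$$\hat f(w,y):=\pi_wf(\cdot,y),\qquad\hat g(w,y):=\prod_{x\in X_w}g(x,y).$$

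**Proposition 1.3.** *Assume that $y\mapsto F(\cdot,y)$ is analytic from $B(0,8)$ to $\mathcal W^n$, that $\|f(\cdot,y)-p\|\le\alpha/(4K^2)$, and that $|g|\le1$.*

a. *The map $\hat F$ satisfies (H1).*

b. *Its function $h$ is the product of the $g(x,y)$ over the zeroes $x\in\mathbb D$ of $f(\cdot,y)$. If $h\not\equiv0$, its zeroes are the $y$-coordinates of the zeroes of $F$ in $\mathbb D\times B(0,8)$, with multiplicities.*

c. *For $w$ in a dense open set independent of $F$, one evaluation of $\hat F$ at $(w,y)$ reduces to $\mu$ evaluations of $F$.*

*Proof.* The number $\hat g(w,y)$ is the determinant of $u\mapsto\pi_w(g(\cdot,y)u)$ on $E$, so $\hat F$ is analytic. Since $p=w$ in $A_w$, we have $\hat f-w=\pi_w(f-p)$. Part (a) follows from Lemma 1.2.

If $\hat f(w,y)=0$, then $f(\cdot,y)$ vanishes in $A_w$, which is therefore a quotient of $A_{p-f(\cdot,y)}$. Both have dimension $\mu$, so they coincide. This gives the formula for $h$.

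The complete intersection $f=0$ is finite and flat over the disc. Its ring above a point $y_1$ is a free $\mathbb C\{y-y_1\}$-module, on which multiplication by $g$ has determinant $h$. The order of this determinant is the dimension of the cokernel, that is, the number of zeroes of $F$ above $y_1$. This proves (b).

Since $1\in E$, Sard's theorem shows that $X_w$ consists of $\mu$ distinct points for a dense open set of $w$. There these points are locally analytic in $w$, and $\hat f(w,y)$ is the element of $E^{n-1}$ interpolating $f(\cdot,y)$ at them. By the chain rule, $F$ and $DF$ on $X_w\times\{y\}$ determine $\hat F$ and $D\hat F$. ∎

### 1.3. The Number of Sheets

**Lemma 1.4.** *A generic linear coordinate is admissible.*

*Proof.* Let $m_i$ be the colength, in the local ring at the origin, of the ideal generated by $i$ generic linear combinations of the components of $F^0$ and $n-i$ generic linear forms. These are the mixed multiplicities of $(F^0)$ and the maximal ideal [21]. They satisfy $m_i^2\le m_{i-1}m_{i+1}$ [22, 18]. Here $m_n=m$, and $m_{n-e}=1$ because $DF^0(0)$ has rank $n-e$. Convexity of $\log m_i$ gives $m_{n-1}\le m^{1-1/e}$. ∎

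## 2. Reduction to One Variable

From here to the end of Section 4.3, $(f,g)$ is normalized, and costs are numbers of evaluations of this map.

### 2.1. Lifting to the Curve

For $\|x\|\le1/2$, Cauchy's estimates give $\|D_xf-\mathrm{Id}\|\le2\alpha$ and $\|D_x^2f\|\le16\alpha$. Every zero of $f(\cdot,y)$ has norm at most $\alpha$. The contraction principle yields a unique zero $\phi(y)$, analytic in $y$. On $\bar B(0,2)$ we have $\|\phi'\|\le\alpha/6$ and $\|\phi''\|\le\alpha/18$.

A *$\delta$-lift* of $y\in\bar B(0,2)$ is a point $x$ with $\|x-\phi(y)\|\le\delta$.

**Lemma 2.1.** *Let $\delta\le1/10$. One evaluation at a $2\delta$-lift of $y$ provides a $\delta^2$-lift of $y$, together with $h(y)$ and $h'(y)$ within $8\delta$.*

*Proof.* The point $x$ has norm less than $1/4$. Its Newton iterate has error at most
$$\frac{8\alpha}{1-2\alpha}(2\delta)^2\le\delta^2.$$
The functions $g$ and $D_yg-D_xg\,(D_xf)^{-1}D_yf$ restrict to $h$ and $h'$ on the curve. By Cauchy's estimates both are bounded by 1 for $\|x\|\le1/2$ and $|y|\le2$. Hence they are 4-Lipschitz in $x$ for $\|x\|\le1/4$. ∎

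Every evaluation below is of this kind. A $\delta$-lift may therefore be moved by $\delta$ before it is used, which allows us to apply Proposition 1.3(c).

For $0<s\le1$, an *anchor at $(c,s)$* is an $\alpha s$-lift of $c$. It is a $2\alpha s$-lift of every $y\in\bar B(c,6s)\cap\bar B(0,2)$. For $L\ge1$, it thus gives an $(\alpha s)^L$-lift of such a $y$ in at most $\log L+2$ evaluations. Since 0 is an anchor at $(c,1)$, an anchor at $(c,s)$ can always be computed at cost $O(\Lambda(s))$.

### 2.2. Growth Estimates

**Lemma 2.2.** *Let $|c|\le2$ and $0<s\le s'\le3$.*

a. *We have $M(c,s')\le(s'/s)^NM(c,s)$.*

b. *The function $h$ has at most $N$ zeroes in $\bar B(0,2)$.*

c. *If $h$ has no zero in $B(c,s)$, then $|h(c)|\ge(\alpha s/24)^N$, and*
$$\ln\frac{h(y)}{h(c)}=\sum_{k\ge1}a_k(y-c)^k\quad\text{with}\quad|a_k|\le5Ns^{-k}.$$

*Proof.* By (H2), $M(c,6)\le M(0,8)\le2^NM(c,3)$. Hadamard's three circles theorem gives (a).

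For $|y|\le1$ and $|\zeta|\le2$, the Blaschke factor $8(y-\zeta)/(64-\bar\zeta y)$ has modulus less than $1/2$. With (H2), this gives (b).

In (c), the harmonic function $v=\ln(M(c,s)/|h|)$ is nonnegative. By (a), it is at most $N\ln2$ somewhere in $\bar B(c,s/2)$. Harnack's inequality gives $v(c)\le3N\ln2$. The lower bound follows because $M(c,s)\ge(\alpha s/3)^N$. Carathéodory's inequality gives $|a_k|\le2v(c)s^{-k}$. ∎

### 2.3. Probes and Contour Sums

To *probe* $y\in\bar B(0,2)$ *at scale* $s\le1$, put $\theta=(\alpha s)^{2N}$ and compute $u,u'$ within $\theta^3/8$ of $h(y),h'(y)$. The probe *fails* if $|u|<\theta/2$. Otherwise it returns $u$ and $v=u'/u$. In that case $|h(y)|\ge\theta/3$, and $|h'(y)|\le1$ gives
$$\left|\frac u{h(y)}-1\right|\le\theta,\qquad\left|v-\frac{h'(y)}{h(y)}\right|\le\frac{\theta^3}8\left(\frac2\theta+\frac6{\theta^2}\right)\le\theta.\tag{1}$$
By Lemma 2.2(c), the probe does not fail if $B(y,s)$ is zero-free. It costs $O(\log N)$ evaluations, given an anchor at $(c,s')$ with $|y-c|\le6s'$ and $s'=O(s)$.

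**Lemma 2.3.** *Let $0<t<1$, $s\le1$ and $B(c,s/t^2)\subseteq B(0,2)$. Assume that $h$ has no zero with $t^2s<|y-c|<s/t^2$. Let $\omega$ be a primitive $q$th root of unity, $q\ge2$. Then the probes at $y_j=c+s\omega^j$, at scale $(1-t)s$, do not fail. For $k=0,1$, their outputs $v_j$ give sums $S_k:=q^{-1}\sum_j(y_j-c)^{k+1}v_j$ with*
$$\Big|S_k-\sum_{h(\zeta)=0,\ |\zeta-c|<s}(\zeta-c)^k\Big|\le s^k\left(\frac{10Nt^{q-1}}{(1-t)^2}+(s/40)^{2N}\right).$$

*Proof.* If $ts\le|y-c|\le s/t$, the disc $B(y,(1-t)|y-c|)$ is zero-free. On this annulus, Lemma 2.2(c) bounds $(y-c)h'/h$ by $5N/(1-t)$. Its Laurent coefficients in the variable $(y-c)/s$ therefore satisfy $|b_l|\le5Nt^{|l|}/(1-t)$.

The sum over the zeroes is $s^kb_{-k}$. With exact values, $S_k$ would be $s^k\sum_{l\equiv-k\ (\mathrm{mod}\ q)}b_l$. Sum the geometric series and add the errors (1). ∎

## 3. Cluster Location

Lemma 2.3 counts zeroes once an annulus is known to be zero-free. To test this, we divide $h$ by the exponential of a polynomial of degree $O(\log N)$ and sample the quotient.

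### 3.1. An Area Estimate

Areas are divided by that of the unit disc.

**Lemma 3.1.** *Let $\psi$ be analytic near $\bar B(0,1)$, with a zero in $\bar B(0,1/2)$. Let $L\ge1$ be an integer such that*
$$\max_{|t|\le1}|\psi|\le2^{2^L-1}\max_{|t|\le3/4}|\psi|.$$
*Then $\Omega:=\{|t|\le1:|\psi(t)|\notin[1/2,2]\}$ has area at least $2^{-10}/L$.*

*Proof.* Suppose first that $|\psi|\le4$ on $\bar B(0,3/4)$. Schwarz's lemma gives $|\psi(t)|\le16|t-\zeta|$ within distance $1/4$ of the zero $\zeta$. Thus $\Omega\supseteq B(\zeta,1/32)$.

Otherwise, let $v=\max(\log|\psi|-1,0)$. This function is subharmonic, its maximum $v_0$ on $\bar B(0,3/4)$ exceeds 1, and $v\le2^Lv_0$ on the unit disc. Let $r_k$ be the largest $r\le1$ such that $v\le2^kv_0$ on $\bar B(0,r)$. Then $r_0=3/4$ and $r_L=1$.

If $d_k:=r_{k+1}-r_k$ is positive, choose $t_k\in\bar B(0,r_k)$ with $v(t_k)=2^kv_0$. On $B(t_k,d_k)$ we have $v\le2^{k+1}v_0$. By the mean value inequality, $v>2^{k-1}v_0$ on at least one third of this disc.

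The sets $\{2^{k-1}v_0<v\le2^{k+1}v_0\}$ lie in $\Omega$ and cover each point at most twice. Since $\sum_{k<L}d_k=1/4$, we obtain
$$2\operatorname{area}(\Omega)\ge\frac13\sum_{k<L}d_k^2\ge\frac1{48L}.\qquad∎$$

### 3.2. The Exclusion Test

Assume $B(c,4s)\subseteq B(0,2)$. Put $q=\lceil\log(160N)\rceil$ and $L=\lceil\log(1+16Nq)\rceil$, and let $\omega$ be a primitive $q$th root of unity. The procedure $\mathsf{Test}(c,s,\eta)$ makes all its probes at scale $s$.

1. Probe $c$, obtaining $u_0$, and the points $c+s\omega^j$, obtaining $v_j$.
2. Compute the polynomial $P$ of degree at most $q$ with $P(0)=0$ and $P'(\omega^j)=sv_j$.
3. Draw $\lceil2^{10}L\ln(1/\eta)\rceil$ independent uniform points $t_i\in B(0,1)$. Probe $c+st_i$, obtaining $u_i$.
4. Accept if no probe fails, all $|sv_j|\le5N$, and all $|u_i\exp(-P(t_i))/u_0|$ lie in $[2/3,3/2]$. Otherwise reject.

**Proposition 3.2.** *If $B(c,4s)$ is zero-free, the test always accepts. If $h$ has a zero in $\bar B(c,s/2)$, it accepts with probability at most $\eta$. It makes $O(\log N\log(1/\eta))$ probes.*

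*Proof.* In the zero-free case no probe fails. By Lemma 2.2(c), the coefficient of $t^k$ in $s(h'/h)(c+st)$ has modulus at most
$$5N(k+1)4^{-k-1}\le2N2^{-k}.$$
On the unit disc this function is bounded by $4N$. It differs from its interpolant at the $\omega^j$ by at most $8N2^{-q}\le1/20$, and the errors (1) add at most $q\theta\le1/20$. Hence $P(t)$ is within $1/10$ of $\ln(h(c+st)/h(c))$, and the test accepts.

In the second case we may assume that the probes of Step 1 succeed and that all $|sv_j|\le5N$. Then $|P|\le5Nq$ on the unit disc. Put
$$\psi(t)=h(c+st)\exp(-P(t))/h(c).$$
By Lemma 2.2(a), the ratio of its maxima at radii 1 and $3/4$ is at most $(4/3)^N\exp(10Nq)\le2^{16Nq}$. So Lemma 3.1 applies. By (1), any $t_i\in\Omega$ causes rejection. The probability that all samples miss $\Omega$ is at most $\eta$. ∎

### 3.3. Counting Zeroes

**Theorem 3.3.** *Let $(f,g)$ be normalized and $B(c,2r)\subseteq B(0,2)$. There is a procedure $\mathsf{Count}(c,r,\eta)$ that returns an integer or gives up, with the following properties.*

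a. *If $h$ has no zero with $r/2<|y-c|<2r$, it always returns the number of zeroes in $B(c,r)$.*

b. *In all cases, it returns a different integer with probability at most $\eta$.*

c. *Given an anchor at $(c,r)$, it costs $O(\log^2N\log(1/\eta))$ evaluations.*

*Proof.* Run $\mathsf{Test}(c_j,r/8,\eta)$ at 128 equally spaced points of the circle $|y-c|=r$, and give up if one test rejects. Otherwise compute $S_0$ from Lemma 2.3, with $s=r$, $t=0.99$, and $q=O(\log N)$ large enough to make the error bound less than $1/2$. Give up if a probe fails, and otherwise round $S_0$.

Under the assumption of (a), all tests accept. In general, the discs $\bar B(c_j,r/16)$ cover the annulus $\big||y-c|-r\big|\le r/32$. If this annulus is zero-free, Lemma 2.3 applies and the integer is correct. If it contains a zero, the test of a disc containing that zero accepts with probability at most $\eta$. ∎

Two calls with radii $r^-<r^+$ and the same positive answer thus locate a cluster and a zero-free region around it.

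**Remark 3.4.** A deterministic, error-free procedure satisfying (a) needs at least $m/2$ evaluations on $h=(y/16)^m$, with $c=0$ and $r=100^{-m}/m$. Indeed, if it evaluates at $y_1,\dots,y_T$ with $2T<m$, it receives the same answers from
$$16^{-m}\Big(y^m-100^{-m}y^{m-2T-1}\prod_i(y-y_i)^2\Big).$$
Both functions are normalized, with $X=0$ and $N=5m$. The zeroes of the second sum to $mr$, so they do not all lie in $B(0,r)$.

## 4. Cluster Approximation

We say that $(c,r)$ *isolates* a cluster $Y$ if $B(c,2r)\subseteq B(0,2)$ and the multiset $Y$ of the zeroes of $h$ in $B(c,2r)$ is nonempty and contained in $\bar B(c,r/2)$. In Sections 4.1 and 4.2, $m$, $\zeta_*$ and $\Delta$ are its cardinality, centroid and diameter.

### 4.1. The Centroid

Put $t_0=1/(40N)$, $t_{k+1}=t_k^2$ and $\epsilon_k=rt_k^8/16$.

1. Apply Lemma 2.3 at $c$, with $s=r$, $t=3/4$ and $q=O(\log N)$. This yields $m$, and a point $c_0$ with $|c_0-\zeta_*|\le\epsilon_0$, because $40^{-2N}\le t_0^8/32$.
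2. While $\epsilon_k>\epsilon$, compute $S_1$ at $c_k$, with $s=rt_k^2$, $t=t_k$ and $q=17$. If no probe fails and $|S_1|/m\le2\epsilon_k$, put $c_{k+1}=c_k+S_1/m$. Otherwise put $c_{k+1}=c_k$.
3. Return the last iterate $c_*$.

**Theorem 4.1.** *Let $(f,g)$ be normalized, let $(c,r)$ isolate $Y$, and let $0<\epsilon\le r$. Then $|c_*-c|\le3r/4$ and*
$$|c_*-\zeta_*|\le\max(\epsilon,\Delta^2/r).$$
*The algorithm costs $O(\log N\cdot(\log N+\Lambda(\epsilon)))$ evaluations.*

*Proof.* The steps from index $k$ onwards have total length at most $4\epsilon_k$. In particular, all iterates lie within $r/2+5\epsilon_0\le3r/4$ of $c$.

Suppose that $|c_k-\zeta_*|\le\epsilon_k$ and $Y\subseteq\bar B(c_k,rt_k^4)$. Then Lemma 2.3 applies and gives
$$|c_k+S_1/m-\zeta_*|\le rt_k^2\big(40Nt_k^{16}+t_k^{32}\big)\le2rt_k^{17}\le\epsilon_{k+1}.$$
The step is taken, and $|c_{k+1}-\zeta_*|\le\epsilon_{k+1}$. If the inclusion holds at every step, the final error is at most $\epsilon$.

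Otherwise, let $k$ be the first index where it fails. Then $\Delta\ge rt_k^4-\epsilon_k\ge\frac{15}{16}rt_k^4$. The final error is at most $5\epsilon_k\le\Delta^2/r$.

There are $O(\Lambda(\epsilon))$ steps of 17 probes each. An anchor at $(c_k,rt_k^2)$ gives the next one in at most three evaluations. Step 1 and the first anchors cost $O(\log^2N+\Lambda(\epsilon))$. ∎

By the bounds on $\phi'$ and $\phi''$, an $\alpha\epsilon$-lift of $c_*$ is also within $\max(\epsilon,\Delta^2/r)$ of the centroid of $\phi(Y)$.

### 4.2. The Diameter

**Theorem 4.2.** *Under the same hypotheses, one can compute $c_*\in\bar B(c,3r/4)$ and $\sigma\le2r$ such that $\sigma\le\max(\epsilon,16\Delta)$ always holds, and $Y\subset B(c_*,\sigma)$ holds with probability at least $1-\eta$. The cost is $O(\log^2N\cdot(\Lambda(\epsilon)+\log(1/\eta)))$ evaluations.*

*Proof.* Apply Theorem 4.1 with $\epsilon/16$. Since $\Delta\le r$,
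$$\rho:=\max_{\zeta\in Y}|\zeta-c_*|\le2\max(\epsilon/16,\Delta).$$
Put $\sigma_j=2r4^{-j}$, and let $J$ be the least power of two with $\sigma_{J-1}\le\epsilon$. Compute an anchor at $(c_*,\sigma_J)$; it serves at all larger scales.

Call $j$ *good* if $\rho<\sigma_j$, and *bad* otherwise. The index 0 is good. To *ask* $j\ge1$ is to check whether $\mathsf{Count}(c_*,\sigma_j,1/8)$ returns $m$. A bad index answers yes with probability at most $1/8$. An answer no implies $\rho>\sigma_j/2$, hence $\sigma_{j-1}<8\rho$.

Keep an increasing stack of indices, initially $(0)$, and an upper bound $b$, initially $J$. With $j$ on top of the stack, one step is as follows.

1. If $j>0$, ask $j$. On the answer no, remove $j$, put $b=j$, and end the step.
2. If $b-j>1$, ask $(j+b)/2$. On the answer yes, push this index. Otherwise make it the new $b$.

All gaps remain powers of two. The output is $\sigma=\sigma_{b-1}$, which always satisfies the upper bounds. We have *success* once $b-1$ is good, and success persists since $b$ never increases.

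Before success, let $\nu$ be the number of bad entries of the stack. Let $\ell$ be the gap from its largest good entry to the next entry, or to $b$ if there is none. Put $\Phi=2^\nu\ell^2\ge1$, and put $\Phi=0$ after success.

If $\nu=0$, then $\ell>1$. The step either achieves success, or halves $\ell$ and creates at most one bad entry. So $\Phi$ is at least halved.

If $\nu>0$, then $\ell$ is unchanged. With probability at least $7/8$, $\nu$ decreases by one, and otherwise it increases by at most one.

In both cases the conditional expectation of $\Phi$ is multiplied by at most $11/16$. After $T$ steps, failure has probability at most $J^2(11/16)^T$. Since $\log J=O(\Lambda(\epsilon))$, it suffices to take $T=O(\Lambda(\epsilon)+\log(1/\eta))$. ∎

When $\Delta>0$, this gives a stopping rule that needs no tolerance. For $i=1,2,\dots$, run the algorithm with $\Lambda(\epsilon)=2^i\Lambda(r)$ and $\eta=2^{-i}/10$, until $\sigma>\epsilon$. With probability at least $9/10$ all runs are correct, and the process stops at the latest when $\epsilon\le\Delta/2$. It then gives $\Delta/2\le\sigma\le16\Delta$ after $O(\log^2N\cdot\Lambda(\Delta))$ evaluations.

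### 4.3. Entering the Cluster

**Theorem 4.3.** *Let $(f,g)$ be normalized, let $h$ have a zero in $\bar B(0,1)$, and let $0<\epsilon\le1/2$. A randomized algorithm returns a point that is always within $\epsilon$ of a zero of $h$. Its expected cost is $O(\log^3N\cdot(\Lambda(\epsilon)+\log\log N))$ evaluations.*

*Proof.* Put $\vartheta=2^{-10}$ and $\epsilon'=\epsilon/8$. To *scan* $\bar B(c,\sigma)$, cover it by $O(1)$ discs $\bar B(c_j,\vartheta\sigma/8)$ centered in it, and collect in a set $S$ the centers rejected by $\mathsf{Test}(c_j,\vartheta\sigma/4,\eta)$. Every point of $S$ is within $\vartheta\sigma$ of a zero. Except with probability $O(\eta)$, every zero in the scanned disc is within $\vartheta\sigma$ of $S$.

An *attempt* maintains a pair $(c,r)$ such that $\bar B(c,r/8)$ contains a zero. It scans $\bar B(0,1)$, takes $c\in S$ and $r=8\vartheta$, and then repeats the following round.

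1. If $r\le\epsilon'$, return $c$. Otherwise put $\sigma=2r$ and scan $\bar B(c,\sigma)$.
2. If $S\subseteq\bar B(c,r/4)$, apply Theorem 4.2 to $(c,r)$ with tolerance $\epsilon'$, obtaining $c_*$ and a new $\sigma$. Return $c_*$ if $\sigma\le\epsilon'$, and otherwise replace $S$ by the scan of $\bar B(c_*,\sigma)$.
3. Find two points of $S$ at distance at least $\sigma/20$. Choose one of them at random as the new $c$, and put $r=8\vartheta\sigma$.

Assume that no subroutine errs. If the condition of Step 2 fails, $S$ has one point within $r/8+\vartheta\sigma$ of $c$ and another beyond $r/4$. If it holds, $(c,r)$ isolates a cluster, whose diameter is at least $\sigma/16$ unless the attempt returns. In both cases $S$ has two points at distance at least $\sigma/16-2\vartheta\sigma\ge\sigma/20$. The invariant is preserved, and a returned point is within $\epsilon'$ of a zero.

The two possible new discs $B(c,3r)$ have radius $24\vartheta\sigma<\sigma/40$, so they are disjoint. Their centers are within $11r/4$ of the old center, so they lie in the old disc $B(c,3r)$. The expected number of zeroes in $B(c,3r)$ is therefore at least halved in each round. This number starts at most $N$ and remains at least 1. Thus an attempt is error-free and still running after $\lceil\log N\rceil+3$ rounds with probability at most $1/8$.

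Take $1/\eta$ to be a large multiple of $\log N$, so that an error in these rounds has probability at most $1/8$. Each round costs $O(\log^2N\cdot(\Lambda(\epsilon)+\log\log N))$, anchors included. Abandon an attempt that exceeds these bounds or meets an instruction that cannot be carried out.

Finally, check a returned point $c$ by $\mathsf{Test}(c,\epsilon/4,1/4)$, with a fresh anchor. A rejection proves that $B(c,\epsilon)$ contains a zero, and we output $c$. Otherwise we start again. Each attempt leads to an output with probability at least $1/2$. ∎

### 4.4. Proof of Theorem A

Choose $R$ so small that $F^0(R\,\cdot)$ is a model in $n$ variables. After a linear change at the target, write $F=(f,g)$ so that $p=f^0(\cdot,0)$ has an isolated zero of multiplicity $\mu\le m^{1-1/e}$, and $|g^0|\le1/2$ on $B(0,R)$. Scale $x$ by a factor less than $R$ that makes $p$ a model, of constant $K$. Then scale $y$ by $\lambda<R/8$.

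As $\lambda\to0$, we have $\|f^0(\cdot,y)-p\|\le C_0\lambda$ on $B(0,8)$, for some fixed $C_0\ge1$. By Proposition 1.3, the function attached to $F^0$ is
$$h(y)=c_0(\lambda y)^m(1+O(\lambda)),$$
with $c_0\ne0$ independent of $\lambda$. Put $\alpha=8K^2C_0\lambda$ and $N=4m$. For small $\lambda$, the hypotheses of Proposition 1.3 and (H2) hold with strict inequalities. Fix such a $\lambda$.

The function $h$ is the determinant of $u\mapsto\pi_{p-f(\cdot,y)}(g(\cdot,y)u)$, so it depends continuously on $F$, uniformly in $y$. Hence, for small $\delta$, every $F\in\mathcal V(R,\delta)$ gives a normalized map $\hat F$, and $(0,1)$ isolates the rescaled $Z_y$. One evaluation of $\hat F$ costs $\mu$ evaluations of $F$. Parts (a) and (b) follow from Theorems 4.1 and 4.2, with $C=1/\lambda$ and $\Lambda(\epsilon_0)\ge\log m$.

For (c), we first show that
$$\operatorname{dist}(z,Z)^m\le C_1\|F(z)\|\qquad(z\in B(0,R)),\tag{2}$$
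with $C_1$ independent of $F$. For each $\zeta\in Z$, choose a coordinate $i(\zeta)$ realizing $\|z-\zeta\|$. The polynomial $u(z')=\prod_{\zeta\in Z}(z'_{i(\zeta)}-\zeta_{i(\zeta)})$ is zero in every local algebra of $Z$. Lemma 1.2, applied to the model $F^0$, writes it as $\sum F_iv_i$ with uniformly bounded $v_i$. Evaluation at $z$ gives (2).

Now apply Theorem 4.3 to $\hat F$ with tolerance $\epsilon'=\epsilon^{(m+1)\mu}$, obtaining $c$. Compute a $2\epsilon'$-lift $w$ of $c$ such that $X_w$ has $\mu$ distinct points. Then $\|\hat f(w,c)\|\le3\epsilon'$ and $|\hat g(w,c)|\le9\epsilon'$. Choose $x\in X_w$ minimizing $|g(x,c)|$. We get
$$\|f(x,c)\|\le3\epsilon',\qquad|g(x,c)|\le(9\epsilon')^{1/\mu}.$$
By (2), the corresponding point is within $\epsilon$ of $Z$ when $\epsilon$ is small. Since $\Lambda(\epsilon')\le\Lambda(\epsilon)+3\log m$, the cost is as stated. ∎

When $e=1$, Section 1 can be bypassed. Choose linear coordinates with $f^0=x+O(\|(x,y)\|^2)$. The same argument shows that $(\lambda^{-1}f(\lambda x,\lambda y),g(\lambda x,\lambda y))$ is normalized with $N=4m$. Apart from linear algebra at each evaluation, the algorithms use $O(\log N)$ operations per probe. Their arithmetic cost is therefore $O(n^3)$ times the stated bounds.

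## 5. Lower Bounds

We modify the last equation on one of the $\mu$ sheets, and hide the modification in a random combination of the other equations. To detect it, an algorithm must compute that sheet to high precision.

### 5.1. Hiding a Perturbation

Put $k=e-1$, $p=(x_1^d,\dots,x_k^d)$ and $\mu=d^k$. Let $V_1,\dots,V_k$ be power series in $x$ whose coefficients are independent standard complex Gaussian variables. They are almost surely bounded on $B(0,1/2)$. For $f\in\mathcal W^k$ and $\lambda>0$, put
$$G=\lambda\sum f_iV_i.$$
The *jet* of a function at a point consists of its value and its gradient.

**Lemma 5.1.** *Fix $f$, $\lambda$, $\sigma\in\mathcal W$ and $\kappa>0$. Consider a deterministic algorithm that asks for a bounded number of jets of an unknown function in $B(0,1/2)$. Call a run blind if there are $v_i\in\mathcal W$ with $\sum\|v_i\|\le\kappa\lambda$ such that $\sigma$ and $\sum f_iv_i$ have the same jets at all the points asked. The probabilities of any set of blind runs under the inputs $G$ and $G+\sigma$ differ by at most $\kappa$.*

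*Proof.* Stop the algorithm just before the first question that would destroy blindness. This does not affect blind runs. Split each jet into scalar measurements. On $G$, these are linear forms in the Gaussian coefficients, given by vectors of $\ell^2$. Along a run, adding $\sigma$ acts on the answers like a translation of the coefficients by $v/\lambda$, whose $\ell^2$ norm is at most $\kappa$.

Orthonormalize the forms in the order in which they are asked. A dependent form has an answer determined by the earlier ones, in the same way for both inputs. Given the past, a new unit form has a standard Gaussian answer under $G$. Under $G+\sigma$ this answer is shifted by a number $b_t$ determined by the past.

Bessel's inequality gives $\sum|b_t|^2\le\kappa^2$ on every run. By the chain rule, the relative entropy of the two laws is at most $\kappa^2$. Pinsker's inequality concludes the proof. ∎

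### 5.2. Proof of Theorem B

For small $\epsilon$, either task distinguishes the *null case* $Z_y=\{0,\dots,0\}$ from the case $Z_y=\{0,\dots,0,3m\epsilon\}$. Suppose that this is done with $T=\lfloor\mu\Lambda(\epsilon)/4\rfloor$ evaluations. The constants below do not depend on $\epsilon$.

*The inputs.* Let $\Gamma_i$ be independent copies of $V_i(x/2)$, and put
$$f_i=x_i^d-a^d+\lambda\Gamma_i,\qquad F=\big(f,\ y^{d-1}(y-G)\big).$$
Choose $a>0$, then $\varrho>0$ and $\lambda>0$, so small that the following hold together with probability at least $0.99$:

(i) $\|f-p\|\le1/2$, and the zeroes $x^{(1)},\dots,x^{(\mu)}$ of $f$ in $\mathbb D$ lie in $B(0,R)$, at mutual distances at least $2\varrho$;

(ii) $F\in\mathcal V(R,\delta/2)$.

The map $F$ is then in the null case. Under (i), let $\sigma_j$ be a product of $\mu-1$ affine functions that equals 1 at $x^{(j)}$ and 0 at the other zeroes, with $\|\sigma_j\|\le C_1$. Define $F_j$ by replacing $G$ with $G+3m\epsilon\sigma_j$, where $j$ is uniformly random. Under (i) and (ii), and for small $\epsilon$, it belongs to $\mathcal V(R,\delta)$ and is in the second case. If (i) fails, put $F_j=F$.

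*One evaluation at most triples the precision.* Run the algorithm on $F$, and let $\xi_1,\dots,\xi_T$ be the $x$-coordinates of its evaluation points. Put
$$\Pi_t=\prod_{i<t}\big(\|\xi_t-\xi_i\|/3\big)^2.$$
Choose coordinates $l_i$ realizing these distances. The polynomial $u=\prod_{i<t}((x_{l_i}-\xi_{i,l_i})/3)^2$ has zero jets at the earlier points, and satisfies $\|u(2\,\cdot)\|\le1$ and $|u(\xi_t)|=\Pi_t$.

Condition on all randomness except $\Gamma_1$, and on the earlier jets of $\Gamma_1$. Then $\xi_t$ is fixed, and the existence of $u$ shows that the Gaussian variable $\Gamma_1(\xi_t)$ has variance at least $\Pi_t^2$. So $|f_1(\xi_t)|<\lambda\Pi_t/T$ has probability at most $T^{-2}$. With probability at least $1-1/T$,
$$|f_1(\xi_t)|\ge\lambda\Pi_t/T\quad\text{for all }t.\tag{3}$$

Assume (i) and (3), and put $d_t=\|\xi_t-x^{(j)}\|\le1$. We claim that
$$d_t\ge2^{-C_2T}\prod_{i<t}d_i^2.\tag{4}$$
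This is clear if $d_t\ge d_i/2$ for some $i<t$. Otherwise $\|\xi_t-\xi_i\|\ge d_i/2$ for all $i<t$. Then (4) follows from (3), because $f_1$ is 3-Lipschitz on $B(0,1/2)$.

*Half of the sheets remain imprecise.* Let $T_j$ be the number of indices with $d_t<\varrho$, and put $s_t=\sum_{i\le t}\log(1/d_i)$. For these indices, (4) gives $s_t\le3s_{t-1}+C_2T$. For the others, $s_t\le s_{t-1}+\log(1/\varrho)$. Hence $s_T\le C_3T3^{T_j}$.

Since $\sum_jT_j\le T$, at least half of the $j$ have $T_j\le\Lambda(\epsilon)/2$. For them, as $\sqrt3<2$,
$$s_T\le C_3T3^{\Lambda(\epsilon)/2}=o(\log(1/\epsilon)).\tag{5}$$

*Such runs are blind.* Let $\chi$ be a product of $T$ squared coordinate differences as above, vanishing at $\xi_1,\dots,\xi_T$ and scaled so that $\chi(x^{(j)})=1$. With coordinates realizing the $d_t$, (5) gives $\|\chi\|\le(3/2)^{2T}4^{s_T}=\epsilon^{-o(1)}$.

The function $3m\epsilon\sigma_j(1-\chi)$ has the same jets as $3m\epsilon\sigma_j$ at all the $\xi_t$. It vanishes at the $\mu$ simple zeroes of $f$. By Lemma 1.2 it equals $\sum f_iv_i$, with $\sum\|v_i\|\le\epsilon^{1-o(1)}$. So the run is blind with $\kappa=1/10$ when $\epsilon$ is small.

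*Conclusion.* On the input $F$, the algorithm answers "null" with probability at least $0.89$. For large $T$, (i) holds and the run is blind with probability at least $0.49$. Both events occur with probability at least $0.38$.

Apply Lemma 5.1 conditionally on $f$, $j$ and the random choices of the algorithm. On the input $F_j$, the answer is "null" with probability at least $0.28$. Correctness allows at most $0.11$, a contradiction. ∎

### 5.3. The Diameter in the Ambient Space

**Proposition 5.2.** *Let $e,d\ge2$ and $F^0=(x_1^d,\dots,x_k^d,y^{4kd})$, so that $m=4kd^e$. Fix $R\le1/4$, $\delta>0$ and $C>0$, and let $\epsilon$ be small enough. Suppose that, for each $F\in\mathcal V(R,\delta)$, an algorithm returns with probability at least $9/10$ a ball containing $Z$, of radius at most $C\max(\epsilon,\operatorname{diam}Z)$. Then it needs more than $m^{1-1/e}/(16e^2)$ evaluations in the worst case.*

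*Proof.* Otherwise it makes $T\le\mu/(4e)$ evaluations. Take $f_i=x_i^d-\epsilon^d$, and let $(\sigma_j)$ be the Lagrange basis of $E$ for the zeroes of $f$. With a small fixed $\lambda$, compare
$$F=(f,\ y^{4kd}-G),\qquad F_j=(f,\ y^{4kd}-G-\epsilon^{2kd}\sigma_j).$$
The first cluster has diameter at most $2\epsilon$, and the second at least $2\sqrt\epsilon$. So the algorithm distinguishes them.

Declare $(\sigma_j)$ orthonormal. Unit vectors then have norm $O(\epsilon^{-k(d-1)})$ in $\mathcal W$. Let $\Pi$ be the orthogonal projector onto the elements of $E$ with zero jets at the $x$-coordinates of the evaluation points. The trace of $1-\Pi$ is at most $eT\le\mu/4$, so $\Pi_{jj}\ge1/2$ for at least half of the $j$.

For these $j$, the element $\chi=\Pi\sigma_j/\Pi_{jj}$ has Hermitian norm at most 2 and equals 1 at the $j$th zero. The function $\epsilon^{2kd}\sigma_j(1-\chi)$ vanishes at all zeroes of $f$ and has norm $O(\epsilon^{2k})$. By Lemma 1.2 the run is blind for small $\epsilon$, and we conclude as in Section 5.2. ∎
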